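\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}

\title[Optimal control of nonlinear heat models in any dimension]{Optimal control of nonlinear heat conduction models\\ in any dimension and for large data}
\author{Claude}
\date{Autonomous unpublished manuscript}

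\begin{document}

\begin{abstract}
We consider distributed optimal control of $u_t-\dv(a(u)\nabla u)+b(u)|\nabla u|^2=f$ in a bounded $C^2$ domain of any dimension. The coefficients are $C^1$, with $a\ge a_0>0$ and $sb(s)\ge0$ for large $|s|$. No growth or smallness condition is imposed. For sufficiently regular data, and for a class of admissible sets that includes the whole of $L^2$, we prove that there is exactly one optimal pair among all weak solutions once the Tikhonov parameter exceeds a threshold. This pair is a strong solution and satisfies the optimality system. The threshold grows at most linearly with the targets. For standard tracking, with box constraints that admit the zero control, it does not depend on the horizon $T\ge1$. For unconstrained trajectory tracking, the linear growth is optimal unless the model is the linear heat equation. These results extend a one-dimensional, small-data theorem of Menezes and L\'imaco, and cover the two- and three-dimensional cases that they left open.
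\end{abstract}

\maketitle

\section{Introduction}

Fix $T>0$ and a bounded domain $\Omega\subset\R^d$ of class $C^2$, where $d\ge1$. Put $Q:=(0,T)\times\Omega$ and $\Sigma:=(0,T)\times\partial\Omega$. We are concerned with the control, through the source $f$, of the equation
\begin{equation}\label{model}
\begin{cases}
u_t-\dv(a(u)\nabla u)+b(u)|\nabla u|^2=f&\text{in }Q,\\
u=0&\text{on }\Sigma,\\
u(0)=u_0&\text{in }\Omega.
\end{cases}
\end{equation}

This model is used for the heat treatment of metals; see \cite{ML} and the references there. The unknown is the internal energy, and the quadratic gradient term appears when the energy balance is divided by a temperature-dependent density. We shall undo this division. With
\[
\rho(s):=\exp\Big(-\int_0^s\frac ba\Big),\qquad
\Psi(s):=\int_0^s\rho,\qquad \Phi(s):=\int_0^s a\rho,\qquad A(s):=\int_0^s a,
\]
the equation takes the conservative form
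\begin{equation}\label{cons}
\Psi(u)_t-\Delta\Phi(u)=\rho(u)f.
\end{equation}
Such changes of unknown, of Kirchhoff and Cole--Hopf type, are classical for equations with quadratic growth in the gradient \cite{KK,DGLS}. So is global solvability for smooth data \cite[Chapter~V]{LSU}.

The closest earlier work is that of Menezes and L\'imaco \cite{ML}. They treat \eqref{model} for $d=1$, with coefficients of polynomial growth, a small initial datum, and controls that are small together with their time derivative. Their main result \cite[Theorem~5.4]{ML} is an optimality system, and uniqueness when the Tikhonov parameter exceeds a threshold depending on $T$ and on the data. They single out $d=2,3$ as the main open problem. In these two dimensions, Bonifacius, Hoppe, Meinlschmidt and Neitzel \cite{BHMN} obtain existence and first-order conditions for a wider class of equations, under constraints on the gradient of the state. Liu, Wang and Zhang \cite{LWZ} allow general quasilinear operators in any dimension, for data and controls close to a stationary solution. For $b=0$ we refer to \cite{CC,BN}. For semilinear equations, Casas and Wachsmuth \cite{CW} prove existence of bounded optimal controls without control constraints, and Pighin \cite[Lemma~1.2]{Pi1} proves uniqueness for small data, with a smallness condition independent of $T$. We know of no uniqueness theorem for the optimal control of \eqref{model} with large data, even for $d=1$.

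Let $\Uad\subset L^2(Q)$ be nonempty, closed and convex, and let $P$ be the $L^2(Q)$-projection onto it. A pair $(u,f)$ is \emph{admissible} if $f\in\Uad$ and $u$ is a weak solution of \eqref{model} (Definition~\ref{def:weak}). Our problem is to minimize
\begin{equation}\label{cost}
J(u,f):=\frac12\|L(u-u_d)\|_{L^2(Q)}^2+\frac12\|D(u(T)-u_d^T)\|_{L^2(\Omega)}^2+\frac\lambda2\|f\|_{L^2(Q)}^2
\end{equation}
over all admissible pairs. Here $\lambda>0$, $L\in\mathcal L(L^2(Q))$, $D\in\mathcal L(L^2(\Omega))$, $u_d\in L^2(Q)$ and $u_d^T\in L^2(\Omega)$. We work with pairs because, for $d\ge2$, a control in $L^2(Q)$ may have an unbounded state, which we do not claim to be unique.

To state the assumptions, put $\gamma:=2/(d+2)$ and fix exponents with
\begin{equation}\label{exponents}
2\le q\le r<\infty,\qquad \frac1r<\gamma,\qquad \frac1q<\frac1r+\gamma .
\end{equation}
Every finite $q\ge2$ with $q>(d+2)/4$ has such a companion $r$. One may take $q=r=2$ for $d=1$, and $q=2$, $r=3$ for $d=2,3$. For $s\ge2$ let
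\[
W_s:=L^s(0,T;W^{2,s}\cap W_0^{1,s}(\Omega))\cap W^{1,s}(0,T;L^s(\Omega)),\qquad
X_s:=W^{2-2/s,s}\cap W_0^{1,s}(\Omega).
\]
Thus $X_s$ is the trace space of $W_s$, and $X_2=H_0^1(\Omega)$. Divide $(0,T)$ into $\lceil T\rceil$ equal intervals $I_j=(t_{j-1},t_j)$. We call $Q_j:=I_j\times\Omega$ a \emph{slab} and write
\[
[g]_s:=\max_j\|g\|_{L^s(Q_j)},\qquad [v]_{W_s}:=\max_j\|v\|_{W_s(Q_j)}.
\]
\begin{enumerate}
\item[(\textbf{A1})] $a\in C^1(\R)$ and $a\ge a_0>0$.
\item[(\textbf{A2})] $b\in C^1(\R)$, and there is $s_0>0$ such that $sb(s)\ge0$ for $|s|\ge s_0$.
\item[(\textbf{A3})] $u_0\in X_r$.
\item[(\textbf{A4})] There is $R\ge1$ such that, whenever $[g]_r\le1$, one can write $Pg=g_1+g_2$ with $\|g_1\|_{L^r(Q)}\le R$ and $[g_2]_r\le R[g]_r$.
\item[(\textbf{A5})] The following quantity is finite:
\[
\Lambda:=\sup_{\|v\|_{L^\infty(Q)}\le1}[L^*Lv]_q+\|D^*D\|_{\mathcal L(X_q)}+[L^*Lu_d]_q+\|D^*Du_d^T\|_{X_q}.
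\]
\end{enumerate}

\begin{example}\label{ex}
Assumption (A4) holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\Uad$ is bounded in $L^r(Q)$. Take $g_2=0$.
\item[(b)] $\Uad=\{f_-\le f\le f_+\}$, with measurable and possibly infinite bounds, contains some $f_0\in L^r(Q)$. Then $|P0|\le|f_0|$ and $|Pg-P0|\le|g|$ pointwise, so $R=\max\{1,\|f_0\|_{L^r(Q)}\}$ works. This covers $\Uad=L^2(Q)$ and controls supported in a subregion, both with $R=1$.
\item[(c)] $d=1$, $r=2$, and $\Uad$ is arbitrary. Indeed, $\|Pg\|_{L^2(Q)}\le\|P0\|_{L^2(Q)}+\lceil T\rceil^{1/2}$ if $[g]_2\le1$.
\end{enumerate}
If $L$ and $D$ are the identity, then $\Lambda\le1+|\Omega|^{1/q}+[u_d]_q+\|u_d^T\|_{X_q}$.
\end{example}

Our main result is Theorem~\ref{thm:main}. Under (A1)--(A5) there is a constant $C_*$, independent of $T\ge1$ for fixed $R$, such that for
\[
\lambda>k_0:=C_*\Lambda
\]
there is exactly one optimal pair. Its state belongs to $W_r$, it satisfies the optimality system, and $J$ grows quadratically away from it on the whole admissible set. Compared with \cite{ML}, this removes the restriction on the dimension, the smallness and growth conditions, and the boundedness and time regularity of the controls. Theorem~\ref{thm:sharp} shows that, for every nonlinear model in the class and for unconstrained trajectory tracking, the best threshold does grow linearly with the target.

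The argument of \cite{ML} proves that the reduced cost is convex on $\Uad$, and needs regularity of every admissible state. We instead construct one regular stationary pair and compare it directly with all weak solutions. The idea of certifying global optimality through the size of the adjoint state is due to Ahmad Ali, Deckelnick and Hinze \cite{ADH}, for semilinear elliptic problems. The main new step is the weak--strong estimate of Theorem~\ref{thm:stab}. It shows that the part of $A(u)$ above a fixed level is \emph{quadratically} small in the $L^2$ distance between the controls, however fast $a$ grows.

Section~\ref{sec:wp} deals with the state equation, and Section~\ref{sec:diff} with the stability estimate and differentiability. Optimal pairs are constructed in Section~\ref{sec:exist}. Section~\ref{sec:char} contains the two main theorems, and Section~\ref{sec:concl} lists what remains open. Two regularity proofs are placed in the appendices.

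Assumptions (A1)--(A3) are in force throughout. A constant is \emph{structural} if it depends only on $\Omega$, $a$, $b$, $q$, $r$, $R$, $\|u_0\|_{X_r}$ and $\tau:=\min\{T,1\}$. In Sections~\ref{sec:wp} and~\ref{sec:diff}, $R\ge1$ is an arbitrary number. Unless stated otherwise, $c$, $C$ and $\mu$ are positive structural constants that may change from line to line. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(Q)$, $\|\cdot\|_s$ for the norm of $L^s(\Omega)$, and $\cT_K(s):=\max\{-K,\min\{s,K\}\}$. Note that $\tau/2\le|I_j|\le1$, that $a\rho'+b\rho=0$, and that $\rho$ is bounded by (A2).

\section{Well-posedness of the model}\label{sec:wp}

We first recall three standard tools. In the first two, the time interval has length between $\tau/2$ and $2$.

\smallskip\noindent\emph{Embeddings} \cite[Lemma~II.3.3]{LSU}. For $\ell\in[1,\infty]$, the space $W_s$ embeds compactly in $L^\ell$ if $1/\ell>1/s-\gamma$, and $\nabla$ maps $W_s$ into $L^\ell$ if $1/\ell>1/s-\gamma/2$. Moreover, $W_r$ embeds compactly in a H\"older space. By \eqref{exponents} and H\"older's inequality,
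\begin{equation}\label{products}
\begin{gathered}
\|\nabla v\|_{L^{2r}}\le C\|v\|_{W_r},\qquad \|p\|_{L^r}+\|p\|_{L^{2q}}\le C\|p\|_{W_q},\\
\|gp\|_{L^q}\le C\|g\|_{L^r}\|p\|_{W_q},\qquad \|\nabla v\cdot\nabla p\|_{L^q}\le C\|v\|_{W_r}\|p\|_{W_q}.
\end{gathered}
\end{equation}
Hence, for $F\in C^2(\R)$ and $v\in W_r$, multiplication by $F(v)$ is bounded on $W_q$, and $F(v)\in W_r$ if $F(0)=0$. By extension and trace, the same holds for $X_q$ and $X_r$.

\smallskip\noindent\emph{Maximal regularity} \cite[Theorem~IV.9.1]{LSU}. Let $s\in\{q,r\}$, let $\alpha\ge a_0$ be uniformly continuous, and let $g\in L^r$. For $F\in L^s$ and $w_0\in X_s$, the problem $w_t-\alpha\Delta w+gw=F$ with initial value $w_0$ has a unique solution in $W_s$, and
\begin{equation}\label{maxreg}
\|w\|_{W_s}\le C\big(\|F\|_{L^s}+\|w_0\|_{X_s}\big).
\end{equation}
The constant depends also on the supremum and the modulus of continuity of $\alpha$, and on a bound for $\|g\|_{L^r}$. (The term $gw$ is of lower order because $1/r<\gamma$.)

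\smallskip\noindent\emph{Chain rule.} Let $z\in L^2(0,T;H_0^1(\Omega))$ and $z_t=\dv F_1+F_2$, with $F_1\in L^2(Q)^d$ and $F_2\in L^1(Q)$. Then $z\in C([0,T];L^1(\Omega))$ by \cite[Theorem~1.1]{Po}. Let $\theta$ be bounded, Lipschitz and piecewise $C^1$, and let $\Theta(s):=\int_0^s\theta$. Mollification in time gives
\begin{equation}\label{chain}
\frac d{dt}\int_\Omega\Theta(z)\phi=\int_\Omega\big(F_2\,\theta(z)\phi-F_1\cdot\nabla(\theta(z)\phi)\big)
\end{equation}
for $\phi\in C_c^\infty(\Omega)$, and also for $\phi=1$ if $\theta(0)=0$.

\begin{definition}[Weak and strong solutions]\label{def:weak}
Let $f\in L^2(Q)$. A \emph{weak solution} of \eqref{model} is a function $u\in C([0,T];L^1(\Omega))$ with $u(0)=u_0$, $A(u)\in L^2(0,T;H_0^1(\Omega))$ and $b(u)|\nabla u|^2\in L^1(Q)$, such that
\[
u_t-\Delta A(u)+b(u)|\nabla u|^2=f\quad\text{in }\mathcal D'(Q).
\]
It is a \emph{strong solution} if $u\in W_r$.
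\end{definition}

Since $A^{-1}$ is Lipschitz, a weak solution lies in $L^2(0,T;H_0^1(\Omega))$, and \eqref{chain} applies to it.

\begin{lemma}[Change of unknown and energy estimates]\label{lem:energy}
Let $u$ be a weak solution.
\begin{enumerate}
\item[(a)] For $K\ge s_0$, put $\rho_K:=\rho\circ\cT_K$ and $\Psi_K(s):=\int_0^s\rho_K$. Then $v:=\Psi_K(u)$ satisfies
\begin{equation}\label{trunc}
v_t-\dv(a(u)\nabla v)+\mathbf 1_{\{|u|>K\}}\rho_K(u)b(u)|\nabla u|^2=\rho_K(u)f.
\end{equation}
\item[(b)] $\Psi(u)$ and $\Phi(u)$ belong to $L^2(0,T;H_0^1(\Omega))$, and \eqref{cons} holds in $L^2(0,T;H^{-1}(\Omega))$.
\item[(c)] Let $K\ge\max\{s_0,\|u_0\|_\infty\}$, and let $\theta$ in \eqref{chain} be nondecreasing and zero on $[-K,K]$. Then $\Theta$, $a\theta'$ and $b\theta$ are nonnegative, and for every $t\in[0,T]$,
\begin{equation}\label{tail}
\int_\Omega\Theta(u(t))+\int_0^t\!\!\int_\Omega(a\theta'+b\theta)(u)|\nabla u|^2=\int_0^t\!\!\int_\Omega f\theta(u).
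\end{equation}
\item[(d)] With a constant that depends also on a bound for $\|f\|$,
\[
\sup_{t\in[0,T]}\|u(t)\|_2+\|\nabla A(u)\|+\int_Q(1+|u|)|b(u)||\nabla u|^2\le C.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is \eqref{chain} with $\theta=\rho_K$. The functions $\Psi$ and $\Phi\circ A^{-1}$ are Lipschitz, because $\rho$ is bounded. The third term in \eqref{trunc} tends to $0$ in $L^1(Q)$ as $K\to\infty$, and (b) follows. Part (c) is \eqref{chain} with $\phi=1$, together with (A2).

Testing \eqref{cons} with $\Psi(u)$ gives
\begin{equation}\label{energy}
\frac12\|\Psi(u)(T)\|_2^2+\int_Q(a\rho^2)(u)|\nabla u|^2=\frac12\|\Psi(u_0)\|_2^2+\int_Q\rho(u)f\Psi(u).
\end{equation}
By Poincar\'e's inequality, this bounds $\nabla u$ in $L^2(\{|u|\le K+1\})$, for $K$ as in (c). Next take $\theta=\cT_N\circ(A-A\circ\cT_K)$ in \eqref{tail}. Then $(a\theta')(u)|\nabla u|^2=|\nabla\theta(u)|^2$, so each term in \eqref{tail} is at most $C\|f\|^2$. Letting $N\to\infty$ and using $|A(s)-A(\cT_Ks)|\ge a_0(|s|-K)_+$, we obtain (d).
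\end{proof}

\begin{theorem}[Strong solutions for large data]\label{thm:wp}
For every $f\in L^r(Q)$, problem \eqref{model} has a strong solution. If $[f]_r\le R+1$, every strong solution satisfies
\begin{equation}\label{slab}
\|u\|_{W_r(Q_j)}\le C\Big(e^{-\mu j}+\sum_{i\le j}e^{-\mu(j-i)}\|f\|_{L^r(Q_i)}\Big)\quad\text{for all }j.
\end{equation}
\end{theorem}

The proof uses classical linear theory and is given in Appendix~\ref{appA}. Uniqueness will follow from Theorem~\ref{thm:stab}.

For $0<\epsilon\le1$ we introduce the class of controls
\[
\cK_\epsilon:=\{f_1+f_2:\ \|f_1\|_{L^r(Q)}\le R,\ [f_2]_r\le\epsilon\}.
\]
Let $\bar u$ be a strong solution with control $\bar f\in\cK_\epsilon$, and put
\[
\beta_j:=\|\bar u\|_{W_r(Q_j)}+\|\bar f\|_{L^r(Q_j)}.
\]
By \eqref{slab} and Young's inequality for convolutions, $\beta_j\le C_1(\epsilon+\beta_j')$, where $\sum_j(\beta_j')^r\le1$ and $C_1$ is structural and independent of $\epsilon$. We call $Q_j$ \emph{good} if $\beta_j\le2C_1\epsilon$, and \emph{bad} otherwise. Then
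\begin{equation}\label{good}
\beta_j\le2C_1\ \text{ for all }j,\qquad\text{and at most $\epsilon^{-r}$ slabs are bad.}
\end{equation}
This is the source of the uniformity in $T$. From now on we fix a structural $K\ge s_0$ such that $\|\bar u\|_{L^\infty(Q)}\le K-1$ whenever $\bar f\in\cK_1$.

\section{Stability and differentiability of the control-to-state mapping}\label{sec:diff}

Throughout this section, $\bar u$ is a strong solution with control $\bar f\in\cK_\epsilon$, and $u$ is any weak solution with control $f\in L^2(Q)$. We put
\[
y:=u-\bar u,\qquad h:=f-\bar f,\qquad E:=\{|u|>K\},\qquad \omega:=|A(u)-A(\cT_Ku)|.
\]
Thus $|y|>1$ on $E$, and $\omega=0$ outside $E$. Let $m:=2d/(d-2)$ if $d\ge3$ and $m:=4$ if $d\le2$. Let $\sigma:=m(d+2)/d$ and $q':=q/(q-1)$. For $d\ge3$ we have $1/\sigma=1/2-\gamma$, and for $d\le2$ we have $\sigma\ge8$. Since $1/q<2\gamma$, in all cases
\begin{equation}\label{sigma}
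\sigma\ge2m-2,\qquad\sigma\ge2q',\qquad X_q\hookrightarrow L^{m/(m-2)}(\Omega).
\end{equation}
Finally, set
\[
h_j:=\|h\|_{L^2(Q_j)},\qquad y_j:=\sup_{t\in\bar I_j}\|y(t)\|_m+\|y\|_{L^\sigma(Q_j)},\qquad\omega_j:=\|\omega\|_{L^{q'}(Q_j)}.
\]

\begin{theorem}[Weak--strong stability]\label{thm:stab}
There is a structural $\epsilon\in(0,1]$ such that, for every $\bar f\in\cK_\epsilon$,
\begin{equation}\label{stab}
\sum_jy_j^2+\sum_j\omega_j\le C\|h\|^2 .
\end{equation}
In particular, $\|y\|+\|y(T)\|_2\le C\|h\|$.
\end{theorem}

\begin{proof}
We shall twice use the following fact about finite nonnegative sequences, where $\ell>1$:
\begin{equation}\label{discrete}
x_j^\ell\le C\sum_{i\le j}e^{-\mu(j-i)}(\alpha_i+\alpha_j)x_i^{\ell-1}\ \text{ for all }j
\quad\Longrightarrow\quad\sum_jx_j\le C'\sum_j\alpha_j .
\end{equation}
To prove it, take $\ell$-th roots term by term, sum over $j$, and apply H\"older's inequality with the weights $e^{-\mu(j-i)/\ell}$. This gives $\sum x_j\le C(\sum\alpha_j)^{1/\ell}(\sum x_j)^{1-1/\ell}$.

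We also use the parabolic Sobolev inequality: for $\zeta\in L^2(I;H_0^1(\Omega))$ and any interval $I$,
\begin{equation}\label{sobolev}
\|\zeta\|_{L^{2+4/d}(I\times\Omega)}^2\le C\Big(\sup_I\|\zeta\|_2^2+\int_I\|\nabla\zeta\|_2^2\Big).
\end{equation}
Until $\epsilon$ is chosen, in Estimate~III, no constant depends on it.

\begin{center}\textbf{ESTIMATE I (small differences)}\end{center}

Let $\bar v:=\Psi_K(\bar u)$, $z:=\Psi_K(u)-\bar v$, $\rho_-:=\min_{[-K,K]}\rho$ and $Z:=\cT_{\rho_-}z$. Then $z$ has the sign of $y$, and $\rho_-|y|\le|z|\le C|y|$. Hence $|Z|$ is comparable to $\min\{|y|,1\}$. On $\{|z|<\rho_-\}$ we have $|u|<K$, and on $E$ we have $Z=\rho_-\sgn u$. By \eqref{trunc},
\begin{multline*}
z_t-\dv\big(a(u)\nabla z+(a(u)-a(\bar u))\nabla\bar v\big)+\mathbf 1_E\rho_K(u)b(u)|\nabla u|^2\\
=\rho_K(u)h+(\rho_K(u)-\rho_K(\bar u))\bar f.
\end{multline*}
We test with $|Z|^{m-2}Z$, using \eqref{chain}. The integral over $E$ is nonnegative by (A2). The gradient of the test function vanishes outside $\{|z|<\rho_-\}$, and on that set $|a(u)-a(\bar u)|\le C|Z|$. Also, $|\rho_K(u)-\rho_K(\bar u)|\le C|Z|$ everywhere. With $V:=|\bar f|+|\nabla\bar u|^2$, Young's inequality yields
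\begin{equation}\label{est1}
\frac d{dt}\int_\Omega\Theta_1(z)+c\big\|\nabla|Z|^{m/2}\big\|_2^2\le C\int_\Omega\big(|h||Z|^{m-1}+V|Z|^m\big).
\end{equation}
Here $\Theta_1$ is the primitive of the test function, so that $|Z|^m\le m\Theta_1(z)\le|z|^m$.

\begin{center}\textbf{ESTIMATE II (large values of the state)}\end{center}

Let $g:=(|u|-K)_+$ and $g_N:=\min\{g,N\}$. In \eqref{tail} take $\theta(u)=g_N^{m-1}\sgn u$. By \eqref{sobolev} and \eqref{sigma},
\[
\|g_N\|_{L^\sigma(Q)}^m\le C\|f\|\,\|g_N\|_{L^{2m-2}(Q)}^{m-1}\le C_T\|f\|\,\|g_N\|_{L^\sigma(Q)}^{m-1}.
\]
So $g\in L^\sigma(Q)$ and $fg^{m-1}\in L^1(Q)$; only this qualitative fact is used. We may now let $N\to\infty$ in \eqref{tail}, by monotone convergence on the left and dominated convergence on the right. Thus $t\mapsto\|g(t)\|_m^m$ is absolutely continuous. Since $g^{m-1}\le g^m+\mathbf 1_E\le g^m+C|Z|^m$, we get
\begin{equation}\label{est2}
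\frac1m\frac d{dt}\int_\Omega g^m+c\|\nabla g^{m/2}\|_2^2\le\int_\Omega|f|g^{m-1}\le C\int_\Omega\big(|h|g^{m-1}+V(g^m+|Z|^m)\big).
\end{equation}

\begin{center}\textbf{ESTIMATE III (summation in time)}\end{center}

Put $Y:=|Z|^{m/2}+g^{m/2}$ and $\cE:=\int_\Omega(\Theta_1(z)+g^m/m)$. As $g\le|y|\le g+2K$, the function $Y^2$ is comparable to $|y|^m$, and $\cE$ is comparable to $\|Y\|_2^2$. For any $\delta>0$, the Gagliardo--Nirenberg and Young inequalities give
\[
\int_\Omega VY^2\le C\|V\|_r\|Y\|_2^{2-d/r}\|\nabla Y\|_2^{d/r}\le\delta\|\nabla Y\|_2^2+C_\delta\|V\|_r^\vartheta\,\cE,
\qquad\vartheta:=\frac{2r}{2r-d}<r.
\]
Adding \eqref{est1} and \eqref{est2} and using Poincar\'e's inequality, we find a structural $\nu>0$ such that
\[
\cE'+(2\nu-\kappa)\cE+c\|\nabla Y\|_2^2\le C\int_\Omega|h||y|^{m-1},\qquad\cE(0)=0,\qquad\kappa(t):=C\|V(t)\|_r^\vartheta .
\]
By \eqref{products} and \eqref{good}, $\int_{I_j}\kappa\le C\beta_j^\vartheta$. We fix $\epsilon$ so small that $\int_{I_j}\kappa\le\nu|I_j|$ on good slabs. Then \eqref{good} gives
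\[
\int_s^t\kappa\le\nu(t-s)+C\qquad(0\le s\le t\le T).
\]
Multiplying by the integrating factor and using \eqref{sigma}, we obtain
\[
\sup_{\bar I_j}\cE+\int_{I_j}\|\nabla Y\|_2^2\le C\sum_{i\le j}e^{-\mu(j-i)}h_iy_i^{m-1}.
\]
By \eqref{sobolev}, the left side is at least $cy_j^m$. The numbers $y_j$ are finite by Estimate~II. So \eqref{discrete} applies with $x_j=y_j^2$, $\ell=m/2$ and $\alpha_j=h_jy_j$, and gives $\sum y_j^2\le C\sum h_jy_j$. Therefore
\begin{equation}\label{est3}
\sum_jy_j^2\le C\|h\|^2.
\end{equation}

\begin{center}\textbf{ESTIMATE IV (large values of $A(u)$)}\end{center}

Note that $\omega\in L^2(Q)$ and $1<q'\le2$. In \eqref{tail} take
\[
\theta(u)=\big((\delta+\min\{\omega,N\})^{q'-1}-\delta^{q'-1}\big)\sgn u .
\]
Let $N\to\infty$ and then $\delta\downarrow0$. The left side converges monotonically, and the integrand on the right is dominated by $|f|\omega^{q'-1}\in L^1(Q)$. We find that $\omega^{q'/2}\in L^2(0,T;H_0^1(\Omega))$ and
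\[
\cE_1'+c\|\nabla\omega^{q'/2}\|_2^2\le\int_\Omega|f|\omega^{q'-1},\qquad\cE_1(0)=0,\qquad0\le\cE_1\le\frac1{a_0}\|\omega^{q'/2}\|_2^2,
\]
where $\cE_1$ is the limit of $\int_\Omega\Theta(u)$. By Poincar\'e's inequality, half of the gradient term dominates a multiple of $\cE_1$. Hence
\begin{equation}\label{est4}
\int_{I_j}\|\nabla\omega^{q'/2}\|_2^2\le C\sum_{i\le j}e^{-\mu(j-i)}F_i\,\omega_i^{q'-1},\qquad F_i:=\|f\mathbf 1_E\|_{L^{q'}(Q_i)}.
\end{equation}

We now gain a further power of $h$ from the smallness of $E$. Put $\eta_j:=\min\{1,y_j\}$. Since $|y|>1$ on $E$, the time sections of $E$ satisfy $|E(t)|\le C\eta_j^m$ for $t\in I_j$, and $|E\cap Q_j|\le C\eta_j^\sigma$. The Faber--Krahn inequality states that $\|\zeta\|_2^2\le C|\{\zeta\ne0\}|^{2/d}\|\nabla\zeta\|_2^2$ for $\zeta\in H_0^1(\Omega)$. As $2m/d=\sigma\gamma$, it gives
\begin{equation}\label{FK}
\omega_j^{q'}\le C\eta_j^{\sigma\gamma}\int_{I_j}\|\nabla\omega^{q'/2}\|_2^2 .
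\end{equation}
Writing $f=h+\bar f$ and using H\"older's inequality, we also have
\[
F_i\le C\big(h_i\,\eta_i^{\sigma(1/2-1/q)}+\eta_i^{\sigma(1-1/q-1/r)}\big),
\]
with nonnegative exponents. By \eqref{exponents} and \eqref{sigma},
\[
\sigma\Big(\gamma+\frac12-\frac1q\Big)\ge\frac\sigma{2q'}\ge1,\qquad
\sigma\Big(\gamma+1-\frac1q-\frac1r\Big)\ge\frac\sigma{q'}\ge2 .
\]
With $\eta:=\max\{\eta_i,\eta_j\}\le1$, it follows that
\[
\eta_j^{\sigma\gamma}F_i\le C(h_i\eta+\eta^2)\le C(h_i^2+y_i^2+y_j^2).
\]
By \eqref{est4} and \eqref{FK}, we can apply \eqref{discrete} with $x_j=\omega_j$, $\ell=q'$ and $\alpha_j=h_j^2+y_j^2$. Together with \eqref{est3}, this proves \eqref{stab}.
\end{proof}

Every $\bar f\in L^r(Q)$ lies in $\cK_\epsilon$ if $R$ is large enough. Taking $h=0$, we see that for such a control the strong solution is the only weak solution. We denote it by $u(\bar f)$.

The derivative of this map is best described through the adjoint system
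\begin{equation}\label{adjoint}
\begin{cases}
-\varphi_t-a(\bar u)\Delta\varphi-2\dv(b(\bar u)\varphi\nabla\bar u)+b'(\bar u)|\nabla\bar u|^2\varphi=G&\text{in }Q,\\
\varphi=0\ \text{ on }\Sigma,\qquad\varphi(T)=\varphi^T\ \text{ in }\Omega.
\end{cases}
\end{equation}

\begin{lemma}[The adjoint system]\label{lem:adj}
There is a structural $\epsilon\in(0,1]$ with the following property. For $\bar f\in\cK_\epsilon$, $G\in L^q(Q)$ and $\varphi^T\in X_q$, system \eqref{adjoint} has a unique solution $\varphi\in W_q$. The function $p:=\varphi/\rho(\bar u)$ is the unique solution in $W_q$ of
\begin{equation}\label{reduced}
-p_t-a(\bar u)\Delta p+\frac{b(\bar u)}{a(\bar u)}\bar fp=\frac G{\rho(\bar u)},\qquad p(T)=\frac{\varphi^T}{\rho(\bar u(T))},
\end{equation}
and $[\varphi]_{W_q}+[p]_{W_q}\le C([G]_q+\|\varphi^T\|_{X_q})$.
\end{lemma}

The proof is in Appendix~\ref{appB}. Let $\epsilon_0$ be the smaller of the values of $\epsilon$ in Theorem~\ref{thm:stab} and Lemma~\ref{lem:adj}, and put $\cK:=\cK_{\epsilon_0}$.

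\begin{theorem}[Differentiability with a global remainder bound]\label{thm:diff}
Let $\bar f\in\cK$, and let $G$, $\varphi^T$ and $\varphi$ be as in Lemma~\ref{lem:adj}. For every $f\in L^2(Q)$ and every corresponding weak solution $u$,
\begin{equation}\label{remainder}
\Big|(G,y)+\int_\Omega\varphi^Ty(T)-(\varphi,h)\Big|\le C\big([G]_q+\|\varphi^T\|_{X_q}\big)\|h\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Subtract the equations \eqref{cons} for $u$ and $\bar u$, and test with $p\in W_q\subset W_2$:
\begin{multline*}
\int_\Omega(\Psi(u)-\Psi(\bar u))(T)\,p(T)-\int_Q\big((\Psi(u)-\Psi(\bar u))p_t+(\Phi(u)-\Phi(\bar u))\Delta p\big)\\
=\int_Q(\rho(u)f-\rho(\bar u)\bar f)p .
\end{multline*}
For $F\in\{\Psi,\Phi,\rho\}$ write $F(u)-F(\bar u)=F'(\bar u)y+\mathcal R_F$. By \eqref{reduced} and $\rho'=-\rho b/a$, the terms linear in $y$ add up to $(G,y)+\int_\Omega\varphi^Ty(T)$. The expression inside the absolute value in \eqref{remainder} therefore equals
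\begin{equation}\label{remid}
-\int_\Omega\mathcal R_\Psi(T)p(T)+\int_Q\big(\mathcal R_\Psi p_t+\mathcal R_\Phi\Delta p+\mathcal R_\rho\bar fp+(\rho(u)-\rho(\bar u))hp\big).
\end{equation}
Outside $E$ we use Taylor's formula on $[-K,K]$. On $E$ we use $|y|>1$, the boundedness of $\rho$, and the bounds $|\Psi(u)|\le C|y|$ and $|\Phi(u)|\le C(1+\omega)$. This gives
\[
|\mathcal R_\Psi|+|\mathcal R_\rho|\le Cy^2,\qquad|\mathcal R_\Phi|\le C(y^2+\omega),\qquad|\rho(u)-\rho(\bar u)|\le C|y|.
\]
On each slab, \eqref{products} bounds $p_t$, $\Delta p$ and $\bar fp$ in $L^q$, and $p$ in $L^{2q}$, by $C[p]_{W_q}$. By \eqref{sigma}, the absolute value of \eqref{remid} is at most
\[
C[p]_{W_q}\Big(\|y(T)\|_m^2+\sum_j(y_j^2+\omega_j+y_jh_j)\Big).
\]
Theorem~\ref{thm:stab} and Lemma~\ref{lem:adj} complete the proof.
\end{proof}

\section{Optimal control problem: existence theory}\label{sec:exist}

In this section constants may depend on $T$. Neither (A4) nor (A5) is needed.

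\begin{lemma}[Compactness of weak solutions]\label{lem:compact}
Let $f_n\rightharpoonup f$ in $L^2(Q)$, and let $u_n$ be weak solutions with controls $f_n$. Along a subsequence, $u_n\to u$ in $L^2(Q)$ and $u_n(T)\rightharpoonup u(T)$ in $L^2(\Omega)$, where $u$ is a weak solution with control $f$. In particular, every $f\in L^2(Q)$ has a weak solution.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:energy}(d), $u_n$ is bounded in $L^2(0,T;H_0^1(\Omega))$, and $\partial_tu_n$ is bounded in $L^1(0,T;H^{-k}(\Omega))$ for large $k$. By \cite[Corollary~4]{Si}, we may assume that $u_n\to u$ in $L^2(Q)$ and almost everywhere. Then $A(u_n)$, $\Phi(u_n)$ and $\Psi(u_n)$ converge weakly in $L^2(0,T;H_0^1(\Omega))$ to $A(u)$, $\Phi(u)$ and $\Psi(u)$. The last sequence also converges weakly in $H^1(0,T;H^{-1}(\Omega))$. Hence $u$ satisfies \eqref{cons} with $\Psi(u)(0)=\Psi(u_0)$, and therefore \eqref{energy}.

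Put $\xi_n:=(\rho/\sqrt a)(u_n)\nabla A(u_n)$, and define $\xi$ likewise from $u$. Since $\rho/\sqrt a$ is bounded, $\xi_n\rightharpoonup\xi$ in $L^2(Q)$. The second term in \eqref{energy} for $u_n$ is $\|\xi_n\|^2$. The right side converges and the first term is weakly lower semicontinuous, so $\limsup\|\xi_n\|\le\|\xi\|$. Thus $\xi_n\to\xi$ strongly. Now
\[
b(u_n)|\nabla u_n|^2=\frac b{a\rho^2}(u_n)\,|\xi_n|^2 .
\]
After multiplication by $\chi(u_n)$, with $\chi\in C_c(\R)$, this converges in $L^1(Q)$. By Lemma~\ref{lem:energy}(d), its $L^1$ norm on $\{|u_n|>N\}$ is at most $C/N$. The same bound holds for $u$ by Fatou's lemma. Hence $b(u_n)|\nabla u_n|^2\to b(u)|\nabla u|^2$ in $L^1(Q)$.

So $u$ solves the equation in $\mathcal D'(Q)$ and belongs to $C([0,T];L^1(\Omega))$. The equation also shows that $u_n(t)\to u(t)$ in $\mathcal D'(\Omega)$ for every $t\in[0,T]$. This gives $u(0)=u_0$ and, with Lemma~\ref{lem:energy}(d), the weak convergence at $t=T$. For the last assertion, approximate $f$ by elements of $L^r(Q)$ and use Theorem~\ref{thm:wp}.
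\end{proof}

\begin{theorem}[Existence of optimal pairs]\label{thm:exist}
For every $\lambda>0$ and every nonempty closed convex set $\Uad\subset L^2(Q)$, there is an optimal pair.
\end{theorem}

\begin{proof}
Admissible pairs exist by Lemma~\ref{lem:compact}. Along a minimizing sequence the controls are bounded in $L^2(Q)$, and $\Uad$ is weakly closed. Lemma~\ref{lem:compact} provides an admissible limit, and each term of $J$ is lower semicontinuous under the convergences stated there.
\end{proof}

\section{Characterization of optimal controls}\label{sec:char}

The optimality system for \eqref{cost} is
\begin{equation}\label{system}
\begin{cases}
u_t-\dv(a(u)\nabla u)+b(u)|\nabla u|^2=P(-\varphi/\lambda)&\text{in }Q,\\
-\varphi_t-a(u)\Delta\varphi-2\dv(b(u)\varphi\nabla u)+b'(u)|\nabla u|^2\varphi=L^*L(u-u_d)&\text{in }Q,\\
u=\varphi=0&\text{on }\Sigma,\\
u(0)=u_0,\qquad\varphi(T)=D^*D(u(T)-u_d^T)&\text{in }\Omega.
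\end{cases}
\end{equation}

\begin{theorem}[Optimality conditions and uniqueness]\label{thm:main}
Let $d\ge1$, and assume \textup{(A1)--(A3)} and \textup{(A5)}.
\begin{enumerate}
\item[(a)] Let $\lambda>0$, and let $(u^*,f^*)$ be an optimal pair with $f^*\in L^r(Q)$. Then $u^*\in W_r$, and there is $\varphi^*\in W_q$ such that $f^*=P(-\varphi^*/\lambda)$ and $(u^*,\varphi^*)$ solves \eqref{system}.
\item[(b)] Assume also \textup{(A4)}. There is a constant $C_*$, depending only on $\Omega$, $a$, $b$, $q$, $r$, $R$, $\|u_0\|_{X_r}$ and $\min\{T,1\}$, such that for
\[
\lambda>k_0:=C_*\Lambda
\]
there is exactly one optimal pair $(u^*,f^*)$. Its control lies in $L^r(Q)$, so that \textup{(a)} applies, and $[u^*]_{W_r}\le C_*$. Every admissible pair $(u,f)$ satisfies
\begin{equation}\label{growth}
J(u,f)\ge J(u^*,f^*)+\frac{\lambda-k_0}2\|f-f^*\|^2 .
\end{equation}
\item[(c)] If, in the situation of \textup{(b)}, $\|f\|_{L^r(Q)}\le R$ for all $f\in\Uad$, then $(u^*,\varphi^*)$ is the only solution of \eqref{system} in $W_r\times W_q$.
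\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: Expansion of the cost.}
For $\bar f\in\cK$ and $\bar u=u(\bar f)$, let $\varphi(\bar f)$ solve \eqref{adjoint} with
\[
G=L^*L(\bar u-u_d),\qquad\varphi^T=D^*D(\bar u(T)-u_d^T).
\]
By \eqref{good} and (A5), $[G]_q+\|\varphi^T\|_{X_q}\le C\Lambda$. Lemma~\ref{lem:adj} and \eqref{products} then give
\begin{equation}\label{phibound}
[\varphi(\bar f)]_{W_q}+[\varphi(\bar f)]_r\le C_2\Lambda .
\end{equation}
Let $u$ be a weak solution with control $f\in L^2(Q)$, and put $y=u-\bar u$ and $h=f-\bar f$. Expanding the squares in \eqref{cost} and applying Theorem~\ref{thm:diff}, we obtain
\begin{equation}\label{expansion}
J(u,f)-J(\bar u,\bar f)=(\varphi(\bar f)+\lambda\bar f,h)+\frac12\|Ly\|^2+\frac12\|Dy(T)\|_2^2+\frac\lambda2\|h\|^2+\mathcal R,
\end{equation}
where $|\mathcal R|\le C_3\Lambda\|h\|^2$. Both $C_2$ and $C_3$ are structural.

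\smallskip\noindent\emph{Step 2: Projection formula.}
Let $(u^*,f^*)$ be as in (a). For this step only, choose $R\ge\max\{1,\|f^*\|_{L^r(Q)}\}$. Then $f^*\in\cK$ and $u^*=u(f^*)$. Put $\varphi^*:=\varphi(f^*)$. Given $g\in\Uad$ and $\delta\in(0,1)$, the control $f^*+\delta(g-f^*)$ has a weak solution, by Lemma~\ref{lem:compact}. Optimality, \eqref{expansion} and Theorem~\ref{thm:stab} yield
\[
0\le\delta(\varphi^*+\lambda f^*,g-f^*)+O(\delta^2).
\]
Hence $(\varphi^*+\lambda f^*,g-f^*)\ge0$ for all $g\in\Uad$, which means that $f^*=P(-\varphi^*/\lambda)$. This proves (a).

\smallskip\noindent\emph{Step 3: A regular stationary pair.}
Let $R$ now be the constant in (A4). Take $C_*\ge\max\{2C_1,\,C_2R/\epsilon_0,\,2C_3\}$, and let $\lambda>C_*\Lambda$. The set
\[
\mathcal B:=\{g\in L^r(Q):[g]_r\le\epsilon_0/R\}
\]
is closed and convex in $L^2(Q)$, and $P(\mathcal B)\subset\cK$ by (A4). By \eqref{phibound}, the map $g\mapsto-\varphi(Pg)/\lambda$ sends $\mathcal B$ into itself. Its range is bounded in $W_q$, and so relatively compact in $L^2(Q)$.

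To check continuity, let $g_n\to g$ in $L^2(Q)$, with $g_n\in\mathcal B$. Then $f_n:=Pg_n\to f:=Pg$ in $L^2(Q)$. The states $u(f_n)$ converge to $u(f)$ in $L^2(Q)$ by Theorem~\ref{thm:stab}. They are bounded in $W_r$, so the convergence is uniform. The corresponding solutions $p_n$ of \eqref{reduced} are bounded in $W_q$. A subsequence converges weakly in $W_q$ and strongly in $L^2(Q)$, which suffices to pass to the limit in \eqref{reduced}. By uniqueness for that problem, $\varphi(f_n)\to\varphi(f)$ in $L^2(Q)$.

Schauder's theorem gives a fixed point $g$. Then $f^*:=Pg$ satisfies
\begin{equation}\label{stationary}
f^*\in\cK,\qquad f^*=P(-\varphi(f^*)/\lambda).
\end{equation}

\smallskip\noindent\emph{Step 4: Global optimality and uniqueness.}
Let $f^*$ be any control satisfying \eqref{stationary}, and put $u^*=u(f^*)$. Apply \eqref{expansion} with $\bar f=f^*$ to an admissible pair $(u,f)$. The first three terms on the right are nonnegative, and $\mathcal R\ge-\frac12k_0\|h\|^2$. This is \eqref{growth}. Thus $(u^*,f^*)$ is optimal, every optimal pair has the control $f^*$, and its state is $u^*$ by Theorem~\ref{thm:stab}. The bound on $u^*$ is contained in \eqref{good}. This proves (b).

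In case (c) we have $\Uad\subset\cK$. If $(u,\varphi)\in W_r\times W_q$ solves \eqref{system}, then $f:=P(-\varphi/\lambda)$ lies in $\cK$, and $u=u(f)$ and $\varphi=\varphi(f)$. So $f$ satisfies \eqref{stationary}, and is therefore the optimal control.
\end{proof}

\begin{remark}[Comparison with \cite{ML}]
The admissible sets of \cite{ML} are convex, closed and bounded in $H^1(0,T;L^2)$, hence closed in $L^2(Q)$. They are also bounded in $L^\infty(Q)$. For $q=2$, the hypotheses of \cite{ML} on the cost imply (A5): they require $u_d\in L^2(Q)$, $u_d^T\in H_0^1$ and $D^*D\in\mathcal L(H_0^1)$. With $q=r=2$, Theorem~\ref{thm:main} therefore gives the projection formula and both uniqueness assertions of \cite[Theorem~5.4]{ML}, with no smallness. With $q=2$ and $r=3$ it gives them for $d=2,3$ under the same hypotheses on the data, since $H^2\cap H_0^1\subset X_3$. The state and the adjoint are also asserted in \cite{ML} to have time derivatives in $L^2(0,T;H_0^1)$. We neither use nor claim that extra regularity.
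\end{remark}

\begin{remark}[Dependence on the horizon]
Let $L$ and $D$ be the identity, and let $\Uad$ be a box containing $0$, for instance $L^2(Q)$. By Example~\ref{ex},
\[
k_0\le C\big(1+[u_d]_q+\|u_d^T\|_{X_q}\big),
\]
with the same $C$ for all such boxes and all $T\ge1$.
\end{remark}

\subsection*{Sharpness of the threshold}

It is known that nonlinear tracking problems tend to have several minimizers for some targets; see Pighin \cite{Pi2} and Christof and Hafemeyer \cite{CH}. The mechanism goes back to the theory of Chebyshev sets \cite{As}. We adapt it so as to control the size of the target in terms of $\lambda$.

\begin{theorem}[Optimality of the linear growth]\label{thm:sharp}
Assume \textup{(A1)--(A3)}, and suppose that $a$ is not constant or $b\not\equiv0$. Let $L=\mathrm{Id}$ and $D=0$. There are $R_0,C_0>0$, which may depend on $T$ and $u_0$, with the following property. If $\Uad$ contains the ball $\{\|f\|_{L^r(Q)}\le R_0\}$, then for every $\lambda\ge1$ there is a target $u_d\in C_c^\infty(Q)$ with
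\[
\|u_d\|_{L^\infty(Q)}\le C_0\lambda
\]
for which there are at least two optimal pairs.
\end{theorem}

Thus, for $\Uad=L^2(Q)$ and large $M$, the least threshold that gives uniqueness for all targets with $\|u_d\|_{L^\infty(Q)}\le M$ lies between two positive multiples of $M$. The same holds when $\Uad$ is the ball itself, and then the two optimal pairs have different controls.

\begin{proof}
\emph{Step 1: A nonconvex functional of profiles.}
For smooth $2\pi$-periodic $\psi$, with $\langle\cdot\rangle$ denoting the mean over a period, put
\[
\mathcal I(\psi):=\Big\langle\big(\psi'-(a(\psi)\psi')'+b(\psi)\psi'^2\big)^2\Big\rangle .
\]
Suppose that $\mathcal I$ is convex. It vanishes on constants, so for $s\in\R$ and $0<\delta<1$,
\[
\mathcal I(s+\delta\psi)\le\delta\,\mathcal I(\psi)+(1-\delta)\,\mathcal I\big(s/(1-\delta)\big)=\delta\,\mathcal I(\psi).
\]
Letting $\delta\to1$ gives $\mathcal I(s+\psi)\le\mathcal I(\psi)$, and equality follows by symmetry. Now take $\psi'(\xi)=\cos\xi+\cos2\xi$. As $\delta\to0$,
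\[
\mathcal I(s+\delta\psi)=\delta^2\big(\langle\psi'^2\rangle+a(s)^2\langle\psi''^2\rangle\big)+o(\delta^2).
\]
The left side does not depend on $s$, so $a$ is constant. Then
\[
\mathcal I(s+\delta\psi)=\delta^2\big\langle(\psi'-a\psi'')^2\big\rangle+2\delta^3b(s)\langle\psi'^3\rangle+o(\delta^3),
\qquad\langle\psi'^3\rangle=\tfrac34 .
\]
So $b$ is constant, and it is zero by (A2). This case is excluded. Since $\mathcal I$ is continuous along lines, there are profiles $\psi_1$ and $\psi_2$ whose midpoint $\psi_3$ satisfies $2\mathcal I(\psi_3)>\mathcal I(\psi_1)+\mathcal I(\psi_2)$.

\smallskip\noindent\emph{Step 2: Three states.}
Choose $u^\circ\in W_r$ with $u^\circ(0)=u_0$ and $u^\circ=0$ for $t\ge T/2$, and an open cube $\mathcal O\Subset(T/2,T)\times\Omega$. Let $\chi_N\in C_c^\infty(\mathcal O)$ equal $1$ outside a subset of $\mathcal O$ of measure $O(1/N)$, and have derivatives of order $k$ bounded by $CN^k$ for $k=0,1,2$. For $i=1,2,3$ put
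\[
u_i:=u^\circ+\chi_N\,\psi_i(N^2t+Nx_1),
\]
and define $f_i\in L^r(Q)$ by inserting $u_i$ in \eqref{model}. Then $u_3=(u_1+u_2)/2$, and the $u_i$ are bounded uniformly in $N$. Moreover $|f_i|\le CN^2$ in $\mathcal O$, and $f_i$ does not depend on $N$ outside $\mathcal O$. Averaging over the oscillations gives $N^{-4}\|f_i\|^2\to|\mathcal O|\,\mathcal I(\psi_i)$. We fix $N$ so large that
\begin{equation}\label{gap}
\frac12\|f_3\|^2>\mathcal M:=\frac14\sum_{i=1}^2\big(\|f_i\|^2+\|u_i\|^2\big)>0,
\end{equation}
and let $R_0:=\max_{i=1,2}\|f_i\|_{L^r(Q)}$. Then $(u_1,f_1)$ and $(u_2,f_2)$ are admissible.

Let $\mathcal C$ be the set of all weak solutions whose control satisfies $\frac12\|f\|^2\le\mathcal M$. It is compact in $L^2(Q)$ by Lemma~\ref{lem:compact}. A state determines its control, so $u_3\notin\mathcal C$ by \eqref{gap}. Hence there are a finite-dimensional space $H\subset C_c^\infty(Q)$, with orthogonal projection $\Pi$, and a number $\delta_0>0$ such that
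\begin{equation}\label{separate}
\|\Pi(u-u_3)\|\ge\delta_0\quad\text{for all }u\in\mathcal C .
\end{equation}
None of these objects depends on $\lambda$.

\smallskip\noindent\emph{Step 3: Choice of the target.}
Fix $\lambda\ge1$. For $g\in H$ let
\[
\mathcal V(g):=\min\Big\{\frac12\|f\|^2+\frac1{2\lambda}\|u\|^2-(g,u-u_3):\ (u,f)\text{ admissible}\Big\}.
\]
The expression in braces differs by a constant from $J/\lambda$ with $u_d=\lambda g$, so the minimum exists. The function $\mathcal V$ is finite and concave, hence continuous, and $\mathcal V(0)\ge0$. Averaging the values at $(u_1,f_1)$ and $(u_2,f_2)$ shows that $\mathcal V\le\mathcal M$.

Put $\eta:=\delta_0^2/(2\mathcal M)$, and let $g$ maximize $\mathcal V-\frac\eta2\|\cdot\|^2$ on $H$. Then $\|g\|^2\le2\mathcal M/\eta$. As $H$ is finite-dimensional, $\|g\|_{L^\infty(Q)}\le C_0$, with $C_0$ independent of $\lambda$.

Suppose that the target $\lambda g$ has only one optimal pair $(u,f)$. For $k\in H$ and $\delta>0$, let $u^\delta$ be an optimal state for $\lambda(g+\delta k)$. The corresponding controls stay bounded as $\delta\to0$. By Lemma~\ref{lem:compact} and the continuity of $\mathcal V$, their limit points are optimal for $\lambda g$, so $u^\delta\to u$ in $L^2(Q)$. By the definitions of $\mathcal V$ and $g$,
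\[
-\delta(k,u^\delta-u_3)\le\mathcal V(g+\delta k)-\mathcal V(g)\le\eta\delta(g,k)+\tfrac12\eta\delta^2\|k\|^2 .
\]
Dividing by $\delta$ and letting $\delta\to0$, we find $\Pi(u-u_3)=-\eta g$, since $k$ is arbitrary. Consequently
\[
\frac12\|f\|^2+\eta\|g\|^2\le\mathcal V(g)\le\mathcal M .
\]
Thus $u\in\mathcal C$ and $\|\Pi(u-u_3)\|^2=\eta^2\|g\|^2\le\eta\mathcal M=\delta_0^2/2$. This contradicts \eqref{separate}.
\end{proof}

\section{Conclusions and future perspectives}\label{sec:concl}

Under (A1)--(A5), the restrictions on the dimension and on the size of the data in \cite{ML} are unnecessary. A lower bound on $\lambda$ cannot be dropped, and the order of its growth with the target is determined by Theorems~\ref{thm:main} and~\ref{thm:sharp}.

Three questions are not answered here. First, for $d\ge2$ we do not know whether the weak solution is unique for every $f\in L^2(Q)$. Second, if $d\ge2$, $\lambda\le k_0$ and $\Uad\not\subset L^r(Q)$, we do not know whether the optimal pairs of Theorem~\ref{thm:exist} are regular. Third, for unbounded $\Uad$ and $\lambda>k_0$, we have not excluded further solutions of \eqref{system}. By Step~4 in the proof of Theorem~\ref{thm:main}, any such solution is not optimal and has its control outside $\cK$.

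\appendix

\section{Proof of Theorem~\ref{thm:wp}}\label{appA}

We first prove \eqref{slab} for a strong solution $u$ with $[f]_r\le R+1$.

\begin{center}\textbf{ESTIMATE I (maximum norm)}\end{center}

Let $U(t,s)$ be the evolution operator of $\partial_t-\dv(a(u)\nabla\,\cdot)$ with Dirichlet conditions. It preserves positivity and is contractive on every Lebesgue space. We recall Nash's argument \cite{Na}. The energy identity and Nash's inequality give $\|U(t,s)\|_{L^1\to L^2}\le C(t-s)^{-d/4}$, and the same bound holds for the adjoint. Poincar\'e's inequality gives exponential decay in $L^2$. Composition and interpolation then yield
\[
\|U(t,s)\|_{L^r\to L^\infty}\le C(t-s)^{-d/(2r)}e^{-\mu(t-s)},\qquad\|U(t,s)\|_{L^\infty\to L^\infty}\le Ce^{-\mu(t-s)}.
\]
These constants depend only on $a_0$, $\Omega$ and $r$, and not on an upper bound for $a(u)$.

Let $v:=\Psi_{s_0}(u)$ and
\[
\hat v(t):=U(t,0)|v(0)|+\int_0^tU(t,s)\big(\rho_{s_0}(u)|f|\big)(s)\,ds\ge0 .
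\]
The third term in \eqref{trunc}, with $K=s_0$, has the sign of $v$. Testing the equations for $\pm v-\hat v$ with $(\pm v-\hat v)_+$ therefore gives $|v|\le\hat v$. Since $1/r<\gamma$, the function $t^{-d/(2r)}$ lies in $L^{r/(r-1)}(0,1)$. As $\Psi_{s_0}$ is bi-Lipschitz, we conclude that
\begin{equation}\label{Linf}
\|u\|_{L^\infty(Q_j)}\le C\Big(e^{-\mu j}\|u_0\|_\infty+\sum_{i\le j}e^{-\mu(j-i)}\|f\|_{L^r(Q_i)}\Big).
\end{equation}
The constants here depend on $a$ and $b$ only through $a_0$ and the restriction of $\rho$ to $[-s_0,s_0]$.

\begin{center}\textbf{ESTIMATE II (second derivatives)}\end{center}

By \eqref{Linf}, the functions $u$, $a(u)$ and $\rho(u)^{\pm1}$ have structural bounds. The function $v=\Psi(u)$ is a bounded solution of the linear equation $v_t-\dv(a(u)\nabla v)=\rho(u)f$. Its source is bounded in $L^r$ on each slab, with $r>(d+2)/2$. It vanishes on $\Sigma$ and has a H\"older continuous initial value. The De Giorgi--Nash estimate up to the boundary \cite[Theorem~III.10.1]{LSU}, which is local in time, gives a structural H\"older bound for $v$, and hence for $a(u)$.

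The function $w:=\Phi(u)\in W_r$ solves
\begin{equation}\label{nondiv}
w_t-a(u)\Delta w=(a\rho)(u)f,\qquad w(0)=\Phi(u_0).
\end{equation}
We apply \eqref{maxreg} to $w$ on $Q_1$, and to $(t-t_{j-2})w$ on $(t_{j-2},t_j)\times\Omega$ for $j\ge2$. This gives $\|w\|_{W_r(Q_1)}\le C$ and
\[
\|w\|_{W_r(Q_j)}\le C\big(\|f\|_{L^r(Q_{j-1}\cup Q_j)}+\|u\|_{L^\infty(Q_{j-1}\cup Q_j)}\big)\le C.
\]
By \eqref{products}, $\|u\|_{W_r(Q_j)}\le C(\|w\|_{W_r(Q_j)}+\|w\|_{W_r(Q_j)}^2)\le C\|w\|_{W_r(Q_j)}$. With \eqref{Linf}, this proves \eqref{slab}.

\medskip\noindent\textbf{Existence.}
Given $f\in L^r(Q)$, enlarge $R$ so that $[f]_r\le R$. Let $M\ge s_0$ bound the right side of \eqref{Linf}. Modify $a$ and $b$ outside $[-M,M]$ so that (A1) and (A2) still hold, with the same $a_0$ and $s_0$, and so that $a$ is constant and $b=0$ near $\pm\infty$. This does not affect \eqref{Linf}, so it is enough to solve the modified problem. For that problem $\Phi$ is a $C^2$ diffeomorphism of $\R$.

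Choose $\alpha>0$ such that $W_r$ embeds compactly in $C^\alpha(\bar Q)$. For $\hat w\in C^\alpha(\bar Q)$, let $\mathcal S\hat w\in W_r$ solve \eqref{nondiv} with $u$ replaced by $\Phi^{-1}(\hat w)$. By \eqref{maxreg}, $\mathcal S$ is compact on $C^\alpha(\bar Q)$. It is continuous by uniqueness for the linear problem. If $w=\delta\mathcal Sw$ with $0\le\delta\le1$, then $\Phi^{-1}(w)$ is a strong solution with control $\delta f$ and initial value $\Phi^{-1}(\delta\Phi(u_0))$. These initial values are bounded in $X_r$, so \eqref{slab} bounds $w$ independently of $\delta$. The Leray--Schauder theorem gives a fixed point $w$ of $\mathcal S$, and $\Phi^{-1}(w)$ is the required solution. \qed

\section{Proof of Lemma~\ref{lem:adj}}\label{appB}

Multiplication by $\rho(\bar u)$ is an isomorphism of $W_q(Q_j)$, with structural bounds, and multiplication by $\rho(\bar u(T))$ is one of $X_q$. Put $k:=b/a$ and $\varphi=\rho(\bar u)p$. Then
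\begin{align*}
\rho(\bar u)p_t&=\varphi_t+k(\bar u)\bar u_t\varphi,\\
\rho(\bar u)\Delta p&=\Delta\varphi+2k(\bar u)\nabla\bar u\cdot\nabla\varphi+\big(k(\bar u)\Delta\bar u+(k'+k^2)(\bar u)|\nabla\bar u|^2\big)\varphi .
\end{align*}
We substitute $\bar f=\bar u_t-a(\bar u)\Delta\bar u+(b-a')(\bar u)|\nabla\bar u|^2$ and use $b'=a'k+ak'$. This gives
\begin{multline*}
\rho(\bar u)\big(-p_t-a(\bar u)\Delta p+k(\bar u)\bar fp\big)\\
=-\varphi_t-a(\bar u)\Delta\varphi-2b(\bar u)\nabla\bar u\cdot\nabla\varphi-\big(2b(\bar u)\Delta\bar u+b'(\bar u)|\nabla\bar u|^2\big)\varphi,
\end{multline*}
which is the left side of \eqref{adjoint}. So \eqref{adjoint} and \eqref{reduced} are equivalent, and it suffices to treat \eqref{reduced}.

Reverse time and apply \eqref{maxreg} slab by slab. By \eqref{good}, we obtain a unique solution $p\in W_q$, and
\begin{equation}\label{oneslab}
\|p\|_{W_q(Q_j)}+\|p(t_{j-1})\|_{X_q}\le C\big(\|p(t_j)\|_{X_q}+[G]_q\big).
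\end{equation}
Iterating \eqref{oneslab} over all slabs would give a constant depending on $T$. To avoid this, let $Q_i,\dots,Q_l$ be consecutive good slabs, and write the equation on them as
\[
-p_t-a(0)\Delta p=F:=\frac G{\rho(\bar u)}+(a(\bar u)-a(0))\Delta p-k(\bar u)\bar fp .
\]
The Dirichlet heat semigroup decays exponentially in $L^q(\Omega)$. Duhamel's formula therefore bounds $\|p(t)\|_q$, for $t\in[t_{i-1},t_l]$, by a multiple of
\[
\Gamma:=\|p(t_l)\|_{X_q}+\max_{i\le j\le l}\|F\|_{L^q(Q_j)}.
\]
Apply \eqref{maxreg} to $p$ on $Q_l$, and to $(t_{j+1}-t)p$ on $(t_{j-1},t_{j+1})\times\Omega$ for $i\le j<l$. We get $\max_{i\le j\le l}\|p\|_{W_q(Q_j)}\le C\Gamma$, with $C$ independent of $i$, $l$ and $\epsilon$. On a good slab, \eqref{products} gives
\[
\|F\|_{L^q(Q_j)}\le C[G]_q+C\epsilon\|p\|_{W_q(Q_j)}.
\]
For a small structural $\epsilon$ the last term can be absorbed, and we obtain
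\begin{equation}\label{stretch}
\max_{i\le j\le l}\|p\|_{W_q(Q_j)}+\|p(t_{i-1})\|_{X_q}\le C\big(\|p(t_l)\|_{X_q}+[G]_q\big).
\end{equation}
By \eqref{good}, $Q$ consists of at most $\epsilon^{-r}$ bad slabs and at most $\epsilon^{-r}+1$ runs of good ones. Starting from $t=T$, we use \eqref{oneslab} on each bad slab and \eqref{stretch} on each run. The number of steps is structural, and the estimate of the lemma follows. \qed

\begin{thebibliography}{99}

\bibitem{ADH} A. Ahmad Ali, K. Deckelnick and M. Hinze, \emph{Global minima for semilinear optimal control problems}, Comput. Optim. Appl. \textbf{65} (2016), 261--288.

\bibitem{As} E. Asplund, \emph{\v Ceby\v sev sets in Hilbert space}, Trans. Amer. Math. Soc. \textbf{144} (1969), 235--240.

\bibitem{BHMN} L. Bonifacius, F. Hoppe, H. Meinlschmidt and I. Neitzel, \emph{Optimal control of quasilinear parabolic PDEs with gradient terms and pointwise constraints on the gradient of the state}, Math. Control Relat. Fields \textbf{15} (2025), 1284--1319.

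\bibitem{BN} L. Bonifacius and I. Neitzel, \emph{Second order optimality conditions for optimal control of quasilinear parabolic equations}, Math. Control Relat. Fields \textbf{8} (2018), 1--34.

\bibitem{CC} E. Casas and K. Chrysafinos, \emph{Analysis and optimal control of some quasilinear parabolic equations}, Math. Control Relat. Fields \textbf{8} (2018), 607--623.

\bibitem{CW} E. Casas and D. Wachsmuth, \emph{A note on existence of solutions to control problems of semilinear partial differential equations}, arXiv:2203.12996.

\bibitem{CH} C. Christof and D. Hafemeyer, \emph{On the nonuniqueness and instability of solutions of tracking-type optimal control problems}, arXiv:2007.08250.

\bibitem{DGLS} A. Dall'Aglio, D. Giachetti, C. Leone and S. Segura de Le\'on, \emph{Quasi-linear parabolic equations with degenerate coercivity having a quadratic gradient term}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \textbf{23} (2006), 97--126.

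\bibitem{KK} J. L. Kazdan and R. J. Kramer, \emph{Invariant criteria for existence of solutions to second-order quasilinear elliptic equations}, Comm. Pure Appl. Math. \textbf{31} (1978), 619--645.

\bibitem{LSU} O. A. Lady\v zenskaja, V. A. Solonnikov and N. N. Ural'ceva, \emph{Linear and Quasilinear Equations of Parabolic Type}, Transl. Math. Monogr. 23, Amer. Math. Soc., 1968.

\bibitem{LWZ} X. Liu, M. Wang and X. Zhang, \emph{Optimal control problems with state constraints for quasi-linear parabolic equations and their linear approximations}, arXiv:2612.38799.

\bibitem{ML} D. Menezes and J. L\'imaco, \emph{Optimal control of a class of nonlinear heat conduction models}, arXiv preprint, August 2026; accepted in Evol. Equ. Control Theory.

\bibitem{Na} J. Nash, \emph{Continuity of solutions of parabolic and elliptic equations}, Amer. J. Math. \textbf{80} (1958), 931--954.

\bibitem{Pi1} D. Pighin, \emph{The turnpike property in semilinear control}, arXiv:2004.03269.

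\bibitem{Pi2} D. Pighin, \emph{Nonuniqueness of minimizers for semilinear optimal control problems}, arXiv:2002.04485.

\bibitem{Po} A. Porretta, \emph{Existence results for nonlinear parabolic equations via strong convergence of truncations}, Ann. Mat. Pura Appl. (4) \textbf{177} (1999), 143--172.

\bibitem{Si} J. Simon, \emph{Compact sets in the space $L^p(0,T;B)$}, Ann. Mat. Pura Appl. (4) \textbf{146} (1987), 65--96.

\end{thebibliography}

\end{document}
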